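# A Short Consistency Proof for Histogram Estimates of Conditional Mutual Information on Discrete-Continuous Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Marx, Yang and van Leeuwen proposed to estimate conditional mutual information (CMI) for discrete-continuous mixtures from a joint histogram, and stated that this estimator is strongly consistent. We give a short, self-contained proof with one lemma for each of the two limits involved. It uses the law of large numbers, Jensen's inequality, Fatou's lemma and an orthogonal projection, and it needs neither a joint density nor an entropy for mixed variables. The original statement leaves three conditions implicit and is false if read literally. We state these conditions, show that none can be dropped, and prove that our condition on the bin sizes is the weakest possible.

## 1 Introduction

Many procedures in feature selection and causal discovery must decide how strongly $X$ and $Y$ depend on each other once $Z$ is known. Conditional mutual information measures this. When a variable has both point masses and a continuous component, CMI can be estimated from nearest neighbours [5, 8] or, as proposed by Marx et al. [7], from a histogram in which each point mass has its own bin.

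The main result of Marx et al. [7, Theorem 3.1] is that the histogram estimate converges almost surely to the true CMI if first the sample grows and then the bins shrink. Their argument constructs an entropy for mixed vectors, splits CMI into four such entropies, and appeals to two outside limit theorems. This route is hard to complete, since the entropies need not exist and their discretized versions diverge as the bins shrink.

Our proof avoids these entropies. We write mutual information as the integral of a convex function of a density with values in $[0,1]$. Discretization is an orthogonal projection of this density, so it remains only to see that the projections converge. This reduces to the fact that, in each dimension, a threshold splits at most one bin.

We fix definitions in Sec. 2 and state the theorem in Sec. 3. In Sec. 4 we compare our proof with earlier arguments, and in Sec. 5 we show why the original wording needs the conditions we make explicit. The whole proof of the theorem is in Supplementary Material S.1.

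## 2 Mutual Information for Mixed Random Variables

A real random variable is *mixed* if its law is the sum of an atomic part and a part with a Lebesgue density, either of which may vanish. A vector $W=(W_1,\dots,W_k)$ is mixed if each coordinate is. Let $v^i$ be the counting measure on the atoms of $W_i$ plus the Lebesgue measure on a set carrying its continuous part, and let $v=v^1\times\dots\times v^k$. Logarithms are to base 2, and $0\log 0=0$.

For random vectors $X$ and $T$, mutual information is
$$I(X;T)=\int\log\frac{dP_{XT}}{d(P_X\times P_T)}\,dP_{XT}$$
if this derivative exists, and $+\infty$ otherwise. As in [7], CMI is defined by
$$I(X;Y|Z)=I(X;Y,Z)-I(X;Z). \tag{2.1}$$
The first term is at least the second, so (2.1) is defined exactly when $I(X;Z)<\infty$. Its value may be $+\infty$. An empty $Z$ is treated as a constant.

## 3 Histogram Models

We first recall the histograms of [7], then say what it means for their bins to shrink, and last define the estimator. Throughout, $W=(X,Y,Z)$.

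### 3.1 Bins and Grids

In dimension $i$, every atom of $W_i$ is a *point bin*. The other bins, called *interval bins*, are finitely or countably many disjoint intervals with the atoms removed. Together the bins carry probability one. The *width* of a bin $b$ is $v^i(b)$.

A *grid* $B=B^1\times\dots\times B^k$ is given by such a set of bins $B^i$ for each dimension. We call its elements *cells*, and $v(C)$ is the *volume* of the cell $C$.

We consider an arbitrary non-random sequence of grids $B_1,B_2,\dots$, which need not be nested. For a subvector $T$ of $W$, we obtain the discrete variable $T_m$ by replacing each coordinate with its bin in $B_m$.

### 3.2 Shrinking Bins

We measure how coarse $B_m$ is by
$$\delta_m=\sup\{P_{W_i}(b): 1\le i\le k,\ b \text{ an interval bin of } B^i_m\},$$
with $\delta_m=0$ if there are no interval bins.

If the largest width of an interval bin tends to zero, then $\delta_m\to0$, because an integrable density has uniformly small integrals over sets of small measure.

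Marx et al. phrase their limit in terms of $v'$, the largest volume of a cell that is not a product of point bins. If every coordinate has an atom, each interval width is itself such a volume, so $v'\to0$ implies $\delta_m\to0$. Otherwise, volumes can vanish while one dimension stays coarse, and their limit has to be understood as shrinking the bins in every dimension (see Sec. 5.1).

### 3.3 Conditional Mutual Information Estimator

Let $\hat p$ denote relative frequencies in an i.i.d. sample of size $n$. The maximum likelihood histogram on $B_m$ has density $\hat p(C)/v(C)$ on the cell $C$. If $f_T$ is its marginal on a subvector $T$, put $H^h(T)=-\int f_T\log f_T\,dv$, where we integrate over the coordinates of $T$. The estimator is
$$I^h_{m,n}(X;Y|Z)=H^h(X,Z)+H^h(Y,Z)-H^h(X,Y,Z)-H^h(Z).$$

**Theorem 3.1.** *Let $(X,Y,Z)$ be a mixed random vector for which (2.1) is defined. For every sequence of grids with $\delta_m\to0$ and with $H(X_m)<\infty$ for each $m$,*
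$$\lim_{m\to\infty}\ \lim_{n\to\infty} I^h_{m,n}(X;Y|Z)=I(X;Y|Z)\quad\text{almost surely.}$$

Here $H$ is discrete entropy. The condition $H(X_m)<\infty$ is automatic for histograms with finitely many bins. For infinite grids it is implicit in [7], whose inner limit contains $H(X_m,Z_m)-H(X_m,Y_m,Z_m)$ and would otherwise read $\infty-\infty$. We ask nothing of $H(Y_m)$ or $H(Z_m)$.

Supplementary Material S.1 proves the theorem in three steps: 1) empirical conditional entropies converge, 2) discretized mutual informations converge, and 3) after the volumes cancel, these two facts give the two limits.

## 4 Related Work

We review the original proof, the proofs that can be assembled from known theorems, and the origin of the ideas we use.

From Marx et al. [7] we keep the cancellation of volumes and the separate treatment of the two limits. For the outer limit they use three lemmas on generalized entropy and a quantization theorem for Riemann integrable densities [3, Theorem 8.3.1]. Two of their steps would need repair. Their Lemma 2.2 asserts that $dP_W/dv$ always exists, which fails when two continuous coordinates are equal. Their supplement asserts that discretized entropy tends to generalized entropy, whereas $m$ equal bins give a uniform variable entropy $\log m$. Our proof uses none of these statements.

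For the inner limit, the standard reference is Antos and Kontoyiannis [1], who prove strong consistency of plug-in entropy on countable alphabets. Our Lemma S.1 follows from their result when the joint entropy is finite. We prove it directly, without a concentration inequality.

For the outer limit, one could combine the theorems of Dobrushin and of Gelfand, Kolmogorov, Yaglom and Perez [9], surveyed by Austin [2, Sec. 3], or use the martingale approach [12, Theorem 21]. These concern limits under refinement, so non-nested grids need a further argument. One could also use weak lower semicontinuity of divergence [12, Theorem 19], which moves the approximation into the proof of that theorem. Closest to our Lemma S.2 are the convergence criteria for quantized divergences of Vajda [11] and of Liese et al. [6]. We regard the statement of that lemma as known.

The individual devices are classical too. Jensen's inequality and Fatou's lemma are the usual tools for bounding information from above and below. Working in $L^2(P+Q)$ is von Neumann's idea for proving the Radon-Nikodym theorem [10, Theorem 6.10], and testing cell averages on a dense class of functions is standard for histograms [4]. Our contribution is to combine them into a complete proof that imports no limit theorem from information theory, and to delimit the scope of the result in Sec. 5.

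## 5 Examples

We now remove each of the three conditions of Theorem 3.1 in turn.

### 5.1 Example I: Small Volumes

Let $(X,Y)$ be uniform on $[0,\frac12)^2\cup[\frac12,1)^2$ and let $Z$ be empty, so that $I(X;Y)=1$. Give $X$ the single bin $[0,1)$ and give $Y$ $m$ equal bins. Then $v'=1/m\to0$, but the estimate is always $0$. So $v'\to0$ alone does not suffice. In fact, no condition on the grids and marginals that is weaker than $\delta_m\to0$ can replace it.

**Proposition 5.1.** *Fix non-constant mixed marginals for all coordinates, and grids with $H(X_m)<\infty$ and $\delta_m\not\to0$. Then some joint law with these marginals and with $I(X;Z)=0$ violates the conclusion of Theorem 3.1.*

We prove this in Supplementary Material S.2.

### 5.2 Example II: Infinite Discrete Entropy

There are independent $X$ and $Y$, with bounded densities and differential entropy zero, such that on every grid whose intervals have length at most $1$,
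$$\limsup_{n\to\infty} I^h_{m,n}(X;Y)=\infty\quad\text{almost surely.}$$
Thus finite differential entropies cannot replace $H(X_m)<\infty$. The construction is in Supplementary Material S.2.

### 5.3 Example III: Infinite $I(X;Z)$

If $I(X;Z)=\infty$, one could define CMI through conditional distributions instead of (2.1), but the theorem does not extend. Let $X=Y=Z$ be uniform on $[0,1)$, so that this CMI is $0$. With $2m$ equal bins for $X$ and $Y$, and $m$ equal bins for $Z$, the inner limit is $1$ for every $m$. Austin [2, Example 3.5] exhibits the same phenomenon.

## 6 Conclusion

We derived the strong consistency of the histogram CMI estimator from two elementary lemmas. The proof covers non-nested and countably infinite grids, joint laws without a density, and infinite CMI. As in the original theorem, the limit is iterated and the grids are fixed in advance. We make no claim about grids learned from the same sample.

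## Supplementary Material

Sec. S.1 contains the proof of the theorem. Sec. S.2 proves the claims of Sec. 5, on which the theorem does not depend.

### S.1 Proof of Theorem 3.1

Lemma S.1 handles the limit in $n$ and Lemma S.2 the limit in $m$. We write $H_n$ for discrete entropy computed from $\hat p$.

**Lemma S.1.** *If $(A,T)$ takes countably many values and $H(A|T)<\infty$, then $H_n(A|T)\to H(A|T)$ almost surely.*

*Proof.* Let $p$ be the true mass function and $(a_j,t_j)_{j\le n}$ the sample. For each observed $t$, Jensen's inequality gives $\sum_a\hat p(a|t)\log\frac{p(a|t)}{\hat p(a|t)}\le0$. Hence
$$H_n(A|T)=\sum_{a,t}\hat p(a,t)\log\frac1{\hat p(a|t)}\ \le\ \frac1n\sum_{j=1}^n\log\frac1{p(a_j|t_j)}.$$
By the strong law of large numbers, almost surely the right side tends to $H(A|T)$, and all the countably many frequencies $\hat p(a,t)$ and $\hat p(t)$ tend to their probabilities. The terms of the sum over $(a,t)$ are non-negative, so Fatou's lemma gives $\liminf_n H_n(A|T)\ge H(A|T)$. ∎

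**Lemma S.2.** *Let $T$ be $Z$ or $(Y,Z)$. If $\delta_m\to0$, then $I(X_m;T_m)\to I(X;T)$ in $[0,\infty]$.*

*Proof.* Put $P=P_{XT}$, $Q=P_X\times P_T$, $\mu=P+Q$ and $s=dP/d\mu\in[0,1]$. Consider the cells of $B_m$ in the coordinates of $(X,T)$, ignoring those that are $\mu$-null. On each cell $C$, let $s_m$ equal $P(C)/\mu(C)$, the $\mu$-average of $s$ over $C$. The function
$$\psi(r)=r\log\frac r{1-r},\qquad \psi(0)=0,\quad\psi(1)=\infty,$$
is convex, bounded below, and continuous from $[0,1]$ to $(-\infty,\infty]$. We have
$$I(X;T)=\int\psi(s)\,d\mu,\qquad I(X_m;T_m)=\sum_C P(C)\log\frac{P(C)}{Q(C)}=\int\psi(s_m)\,d\mu .$$
For the first identity, note that $dP/dQ=s/(1-s)$ if $P\ll Q$. Otherwise $\mu(s=1)>0$, and both sides are infinite. Jensen's inequality on each cell now gives
$$I(X_m;T_m)\le I(X;T).$$

Next we show that $s_m\to s$ in $L^2(\mu)$. The function $s_m$ is the orthogonal projection of $s$ onto the space $L_m$ of functions in $L^2(\mu)$ that are constant on cells. It therefore suffices that the closed linear subspace
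$$G=\{g\in L^2(\mu):\operatorname{dist}(g,L_m)\to0\}$$
is the whole space.

Take an orthant $O=\{w: w_i\le a_i\text{ for all }i\}$. In dimension $i$, at most one bin contains both points $\le a_i$ and points $>a_i$, and it is an interval bin. Since $P$ and $Q$ have the same one-dimensional marginals, the cells having such a bin as a side have total $\mu$-measure at most $2k\delta_m$. On every other cell $\mathbf 1_O$ is constant. Thus $\operatorname{dist}(\mathbf 1_O,L_m)^2\le2k\delta_m$, and $\mathbf 1_O\in G$. If $g$ is orthogonal to $G$, the finite measures $g^+d\mu$ and $g^-d\mu$ therefore have the same distribution function, so $g=0$. Hence $G=L^2(\mu)$.

Last, take a subsequence along which $I(X_m;T_m)$ tends to its lower limit, and a further one along which $s_m\to s$ almost everywhere. As $\mu$ is finite and $\psi$ is bounded below, Fatou's lemma gives
$$\liminf_m I(X_m;T_m)\ge\int\psi(s)\,d\mu=I(X;T).\qquad∎$$

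*Proof of Theorem 3.1.* The marginal histogram density of a subvector $T$ is again frequency divided by volume, and volumes are products of widths. Therefore
$$H^h(T)=H_n(T_m)+\sum_{i:\,W_i\text{ in }T}\ \sum_{b\in B_m^i}\hat p(b)\log v^i(b).$$
In the estimator each coordinate occurs equally often with each sign, so the widths cancel:
$$I^h_{m,n}(X;Y|Z)=H_n(X_m|Z_m)-H_n(X_m|Y_m,Z_m).$$
(This formula also serves to define the estimator if bins of infinite width are allowed.)

Since $H(X_m)<\infty$, we have $H(X_m|T_m)=H(X_m)-I(X_m;T_m)<\infty$ for $T=Z$ and for $T=(Y,Z)$. By Lemma S.1, almost surely for all $m$ at once,
$$\lim_{n\to\infty}I^h_{m,n}(X;Y|Z)=I(X_m;Y_m,Z_m)-I(X_m;Z_m).$$
By Lemma S.2 and $I(X;Z)<\infty$, the right side tends to $I(X;Y,Z)-I(X;Z)=I(X;Y|Z)$. ∎

### S.2 Proofs for the Examples

#### S.2.1 Proof of Proposition 5.1

There are a dimension $i$ and an $\varepsilon>0$ such that infinitely many $B^i_m$ have an interval bin of probability above $\varepsilon$. Cut the line into finitely many intervals to which the continuous part of $P_{W_i}$ gives equal mass at most $\varepsilon/2$. Each of these heavy bins meets at least three of the pieces, and so contains one of them, atoms aside. Hence one fixed piece $J$, with its atoms removed, lies in a single bin of $B^i_m$ for infinitely many $m$.

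Split $J$ into two parts $J_1,J_2$ of equal probability and put $g_i=\mathbf 1_{J_1}-\mathbf 1_{J_2}$. For $j\ne i$ put $g_j=\mathbf 1_{E_j}-P_{W_j}(E_j)$, where $E_j$ is any set with $0<P_{W_j}(E_j)<1$. Let $W$ have density $1+\prod_j g_j(w_j)$ with respect to the product $\Pi$ of the given marginals.

Integrating out any one coordinate leaves density $1$. So the marginals are as prescribed, $I(X;Z)=0$, and $P_X\times P_{YZ}=\Pi\ne P_W$. It follows that $I(X;Y|Z)>0$.

For the infinitely many $m$ above, $g_i$ integrates to zero over every bin, so $P_W$ and $\Pi$ agree on all cells. The discretized coordinates are then independent, and the inner limit computed in Sec. S.1 is $0$. ∎

#### S.2.2 Construction for Example II

For $j\ge1$ let $n_j=2^{8^j}$, and take $n_j^3$ intervals of length $2^{-j}n_j^{-3}$, called pieces of type $j$. Place all pieces at mutual distance greater than $1$. Their total length is $1$. Let $X$ and $Y$ be independent and uniform on their union. The densities equal $1$ there, so the differential entropies are zero. A bin of length at most $1$ meets at most one piece.

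Take $n=n_j$. The probability that two $X$-values, or two $Y$-values, share a piece of type $j$ is at most
$$2\binom n2\,n^3\,(2^{-j}n^{-3})^2\le\frac1n .$$
The number $N$ of sample points with both coordinates in pieces of type $j$ is binomial with parameters $n$ and $4^{-j}$. By Chebyshev's inequality, $N<n4^{-j}/2$ has probability at most $4^{j+1}/n$. Both bounds are summable in $j$. By the Borel-Cantelli lemma, almost surely for all large $j$, at least $n4^{-j}/2$ sample points are alone in both their $X$-bin and their $Y$-bin.

Now write, with $x$ and $y$ ranging over bins,
$$I^h_{m,n}(X;Y)=\sum_y\hat p(y)\sum_x\hat p(x|y)\log\frac{\hat p(x|y)}{\hat p(x)} .$$
Each inner sum is non-negative, and the $Y$-bin of each such isolated point contributes $\frac1n\log n$. Thus, almost surely for all large $j$,
$$I^h_{m,n_j}(X;Y)\ge\tfrac12\,4^{-j}\,8^j=2^{j-1},$$
although $I(X;Y)=0$. ∎
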